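\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{An elementary proof of convergence and global optimality\\
for the proximal gradient algorithm in fractional optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the minimization of a ratio of two smooth convex
semi-algebraic functions over a closed convex semi-algebraic set. For ratios
with bounded level sets, Lin, Cai, Lai and Li showed that a proximal gradient
algorithm converges to a critical point, and that this point is a global
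minimizer if the numerator is initially nonpositive. Their proof rests on the
nonsmooth Kurdyka--{\L}ojasiewicz inequality and on a convergence theorem
derived from it. We give a short proof of the full result that uses neither.
Each step of the algorithm is at most a constant times the distance from the
current iterate to the next level set, and these distances are summable by a
count of the real roots of polynomials in one variable. Beyond elementary
calculus and convexity, we use only the Tarski--Seidenberg theorem. The proof
also covers step sizes up to twice the original bound.

\medskip
\noindent\textbf{Keywords} Fractional optimization $\cdot$ proximal gradient
algorithm $\cdot$ level sets $\cdot$ finite length

\noindent\textbf{Mathematics Subject Classification} 90C32 $\cdot$ 90C26
$\cdot$ 65K05 $\cdot$ 14P10
\end{abstract}

\section{Introduction}

A fractional program with one ratio is a problem of the form
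\begin{equation}\label{eq:model}
\min_{x\in\Omega}\ \frac{f(x)}{g(x)},
\end{equation}
with $\Omega\subset\R^n$ and $g>0$ on $\Omega$. A standard instance is the
choice of a portfolio with the largest Sharpe ratio. The problem can be
nonconvex even when $f$, $g$ and $\Omega$ are all convex.

Dinkelbach \cite{Din} reduced \eqref{eq:model} to minimizing $f-cg$ for a
sequence of parameters $c$. Bo\c{t} and Csetnek \cite{BC} and Zhang and Li
\cite{ZL} studied methods that take just one proximal gradient step for each
parameter. Lin, Cai, Lai and Li \cite{LCLL} applied such a proximal gradient
algorithm (PGA) to smooth convex semi-algebraic data, allowing $f$ to change
sign and $\Omega$ to be unbounded. Their main theorem says that the whole
sequence of iterates converges to a critical point, and that the limit solves
\eqref{eq:model} if $f(x^0)\le0$.

The hard part of that theorem is the convergence of the whole sequence from an
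arbitrary starting point. The proofs known to us obtain it from the
Kurdyka--{\L}ojasiewicz (KL) inequality. In this paper we prove the theorem
directly, under the same assumptions. The work makes three contributions.
\begin{enumerate}
\item We show that the standard one-step inequality for PGA bounds
$\|x^{k+1}-x^k\|$ by a constant times the distance from $x^k$ to the set of
feasible points that are at least as good as $x^{k+1}$ (Lemma \ref{lem:step}).
\item We prove that these distances are summable by comparing level sets on an
equally spaced grid of values (Proposition \ref{prop:levels}). This argument
involves no derivatives, stratifications or desingularizing functions.
\item We deduce the theorem of \cite{LCLL}, with its step size condition
$\alpha L<1$ relaxed to $\alpha L<2$ (Theorem \ref{thm:main}). Here $L$ is the
Lipschitz constant defined in Section \ref{sec:main}. The factor two is the
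familiar gain from projecting onto a convex set.
\end{enumerate}

Section \ref{sec:related} compares the proof with earlier ones and identifies
the ideas it borrows. Section \ref{sec:main} contains the complete proof and
can be read on its own. Section \ref{sec:examples} gives two examples, and
Section \ref{sec:conclusion} concludes.

\section{Related works}\label{sec:related}

Three lines of work are close to this one. None of their results is assumed in
our proof.

\subsection{Lin, Cai, Lai and Li's approach}

The proof in \cite{LCLL} shifts the ratio to make it nonnegative and then
invokes \cite[Theorem 4.8]{ZL}. That theorem is proved by checking a sufficient
decrease condition and a subgradient bound, and applying the abstract
convergence theorem of Attouch, Bolte and Svaiter \cite{ABS}. The KL property
required there is a further theorem on nonsmooth semi-algebraic functions
\cite{BDL,BDLS}. Global optimality then follows because $f-cg$ is convex for
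$c\le0$.

We keep the shift, the descent estimate \cite[Lemma 4.2]{ZL} and the final
convexity observation. The subdifferential calculus, the KL inequality and the
abstract convergence theorem are no longer needed.

\subsection{Lewis and Tian's approach}

The simplest complete treatment of KL-based convergence that we know is due to
Lewis and Tian \cite{LT}, who replace subgradients by slopes. They construct a
concave desingularizing function on a smooth manifold by curve selection and
the monotonicity theorem. They pass to nonsmooth functions by stratification,
make the inequality uniform near the set of cluster points, and sum a recursion
between consecutive step lengths. Together with the two estimates in
\cite[Lemmas 4.6 and 4.7]{ZL}, this also proves that PGA converges.

The structure theorems used along that route are needed in addition to the
Tarski--Seidenberg theorem. Our proof needs only the latter. The curves that we
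select need not even be continuous, and we never examine critical values or the
set of cluster points.

\subsection{The level set approach}

Bolte, Daniilidis, Ley and Mazet \cite[Corollary 4]{BDLM}, building on Az\'e
and Corvellec \cite{AC}, showed that the KL inequality amounts to Lipschitz
continuity of the level sets in the Hausdorff distance, after a change of
parameter. They applied this to the proximal point method, whose steps are
exact projections onto level sets. Daniilidis and Drusvyatskiy \cite{DD}
bounded the length of trajectories swept by semi-algebraic families of sets,
using coderivatives and stratifications. Daniilidis and Tapia-Garc\'{\i}a
\cite{DT} related such bounds to the lengths of sequences of projections.

Proposition \ref{prop:levels} is thus in substance a known consequence of KL
theory, and what we offer is its direct discrete proof, which we have not seen
elsewhere. Two ideas in that proof are borrowed. Choosing a worst point at each
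level is Kurdyka's talweg construction \cite{Kur}. Bounding a length by
counting crossings goes back to the Cauchy--Crofton formula and Banach's
indicatrix \cite{Ban}, and was applied to talwegs by D'Acunto and Kurdyka
\cite{DK}. Our change is to take as the worst point the one farthest from the
next level set of a grid, instead of the one with the smallest gradient.

\section{Proximal gradient algorithm and its convergence}\label{sec:main}

Throughout, $\|\cdot\|$ is the Euclidean norm and $\N=\{0,1,2,\dots\}$. We
begin with two definitions.

\begin{definition}[Semi-algebraic sets and maps]
A subset of $\R^n$ is \emph{semi-algebraic} if membership in it is determined
by the signs ($+$, $0$ or $-$) of finitely many real polynomials. A map is
semi-algebraic if its graph is.
\end{definition}

We use one classical fact about these sets
\cite[Proposition 2.2.4]{BCR}.

\medskip
\noindent\textbf{Tarski--Seidenberg theorem.} \emph{A set defined from
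semi-algebraic conditions by finitely many uses of ``and'', ``or'', ``not'' and
quantifiers over real variables is semi-algebraic.}

\begin{definition}[Critical point]
A point $x$ at which $F:\R^n\to\R\cup\{+\infty\}$ is finite is \emph{critical}
if $0$ belongs to the limiting subdifferential of $F$ at $x$.
\end{definition}

The limiting subdifferential contains the Fr\'echet subdifferential by
definition. So $x$ is critical whenever
\begin{equation}\label{eq:frechet}
\liminf_{y\to x,\ y\ne x}\frac{F(y)-F(x)}{\|y-x\|}\ge0,
\end{equation}
and this is the condition we shall verify.

As in \cite{LCLL}, the set $\Omega\subset\R^n$ is nonempty, closed, convex and
semi-algebraic, and $f,g:\R^n\to\R$ satisfy the following.

\medskip
\noindent\textbf{Assumption 1.} On $\Omega$, each of $f$ and $g$ is convex,
semi-algebraic and differentiable, $\nabla f$ and $\nabla g$ are Lipschitz with
constants $L_f$ and $L_g$, and $g>0$.

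\smallskip
\noindent\textbf{Assumption 2.} The set $\{x\in\Omega: f(x)/g(x)\le t\}$ is
bounded whenever $t$ is a value of $f/g$ on $\Omega$.

\medskip
The sets in Assumption 2 are compact, so $f/g$ is bounded below on $\Omega$.
Fix any lower bound $M$, and put
\[
\tilde f:=f-Mg,\qquad
F(x):=\begin{cases}\tilde f(x)/g(x),&x\in\Omega,\\
+\infty,&x\notin\Omega,\end{cases}
\qquad S_t:=\{x: F(x)\le t\}.
\]
Then $F=f/g-M\ge0$ on $\Omega$, and minimizing $F$ is the same as solving
\eqref{eq:model}. Let $L$ be any Lipschitz constant of $\nabla\tilde f$ on
$\Omega$. The choice in \cite{LCLL} is $L=L_f+|M|L_g$.

\subsection{The algorithm and a bound on its steps}

Let $P_\Omega$ be the projection onto $\Omega$, that is, the proximity operator
of its indicator function. Given $x^0\in\Omega$ and $\alpha>0$, PGA is the
iteration
\begin{equation}\label{eq:pga}
c_k:=F(x^k),\qquad h_k:=\tilde f-c_kg,\qquad
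x^{k+1}:=P_\Omega\big(x^k-\alpha\nabla h_k(x^k)\big).
\end{equation}
Note that $h_k=g\cdot(F-c_k)$ on $\Omega$. The usual characterization of the
projection onto a convex set gives
\begin{equation}\label{eq:proj}
\alpha\langle\nabla h_k(x^k),\,x^{k+1}-y\rangle
\le\langle x^k-x^{k+1},\,x^{k+1}-y\rangle
\qquad\text{for all }y\in\Omega.
\end{equation}

Both parts of the next lemma come from one inequality, \eqref{eq:onestep},
which is a version of the standard estimate for a proximal gradient step
(compare \cite[Lemma 2.3]{BT}).

\begin{lemma}\label{lem:step}
Suppose that $\alpha L<2$. The iterates \eqref{eq:pga} have the following
properties.
\begin{itemize}
\item[$(i)$] $c_{k+1}\le c_k$ for all $k\in\N$.
\item[$(ii)$] There is a constant $C$ such that
$\|x^{k+1}-x^k\|\le C\dist(x^k,S_{c_{k+1}})$ for all $k\in\N$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $y\in\Omega$, and write $d:=\|x^{k+1}-x^k\|$, $r:=\|y-x^k\|$ and
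$\delta:=1-\alpha L/2\in(0,1]$. We have $h_k(x^k)=0$. On $\Omega$, the function
$-c_kg$ is concave, $\nabla\tilde f$ is $L$-Lipschitz, and $\nabla h_k$ is
$(L+c_kL_g)$-Lipschitz. Hence
\begin{align*}
h_k(x^{k+1})&\le\langle\nabla h_k(x^k),x^{k+1}-x^k\rangle+\tfrac12Ld^2,\\
h_k(y)&\ge\langle\nabla h_k(x^k),y-x^k\rangle-\tfrac12(L+c_kL_g)r^2.
\end{align*}
Subtract the second line from the first, multiply by $\alpha$, and apply
\eqref{eq:proj}, whose right side is at most $-d^2+dr$. The result is
\begin{equation}\label{eq:onestep}
\delta d^2\le\alpha\big(h_k(y)-h_k(x^{k+1})\big)+dr
+\tfrac{\alpha}{2}(L+c_kL_g)r^2.
\end{equation}
For $y=x^k$ this reads $\delta d^2\le\alpha g(x^{k+1})(c_k-c_{k+1})$, which
proves $(i)$.

By $(i)$, all iterates lie in the compact set $S_{c_0}$. Its convex hull is a
compact subset of $\Omega$, on which $g$ and $\tilde f/g$ have bounded
gradients and therefore a common Lipschitz constant $\ell$. Now let $y$ be a
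point of $S_{c_{k+1}}$ nearest to $x^k$. Then
$0\le c_k-c_{k+1}\le F(x^k)-F(y)\le\ell r$, and so
\[
h_k(y)-h_k(x^{k+1})\le(c_k-c_{k+1})\big(g(x^{k+1})-g(y)\big)
\le\ell^2r(d+r).
\]
Thus \eqref{eq:onestep} gives $\delta d^2\le Ar(d+r)$, where
$A:=1+\alpha\ell^2+\frac{\alpha}{2}(L+c_0L_g)$. Either $d\le r$, or
$\delta d^2\le2Ard$ with $d>0$. In both cases $d\le(2A/\delta)r$, which is
$(ii)$.
\end{proof}

\subsection{Convergence analysis}

It remains to sum the distances in Lemma \ref{lem:step}$(ii)$. We first prove
the standard fact that the curves in a bounded semi-algebraic family have
uniformly bounded variation. No continuity is assumed.

\begin{lemma}\label{lem:var}
Let $\gamma:(0,\infty)\times[0,\infty)\to\R^n$ be bounded and semi-algebraic.
There is a constant $V$ such that, for all $\varepsilon>0$ and all
$0\le t_0<t_1<\cdots$,
\[
\sum_{j\ge1}\|\gamma(\varepsilon,t_j)-\gamma(\varepsilon,t_{j-1})\|\le V.
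\]
\end{lemma}

\begin{proof}
Treating each coordinate separately, we may assume that $\gamma$ takes values
in an interval $[-R,R]$. Let $\chi(\varepsilon,t,u)$ be $1$ if
$\gamma(\varepsilon,t)>u$ and $0$ otherwise. By the Tarski--Seidenberg theorem,
$\chi$ is determined by the signs of finitely many nonzero polynomials in
$(\varepsilon,t,u)$. Let $D$ be the sum of their degrees.

Fix $\varepsilon$ and $u$. Those polynomials that do not vanish identically in
$t$ have at most $D$ real roots in total. The roots divide $[0,\infty)$ into at
most $2D+1$ points and intervals, on each of which
$\chi(\varepsilon,\cdot,u)$ is constant. So this function changes value at most
$2D$ times along $t_0,t_1,\dots$, and
\[
\sum_{j\ge1}|\gamma(\varepsilon,t_j)-\gamma(\varepsilon,t_{j-1})|
=\int_{-R}^{R}\sum_{j\ge1}
|\chi(\varepsilon,t_j,u)-\chi(\varepsilon,t_{j-1},u)|\,du\le4DR.
\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:levels}
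Let $\psi$ be a continuous semi-algebraic function on a nonempty compact
semi-algebraic set $K\subset\R^n$, and let $K_t:=\{x\in K:\psi(x)\le t\}$. If
$\{x^k\}_{k\in\N}\subset K$ and the values $c_k:=\psi(x^k)$ are nonincreasing,
then
\[
\sum_{k\in\N}\dist(x^k,K_{c_{k+1}})<\infty.
\]
\end{proposition}

\begin{proof}
Subtracting a constant, we may assume that $\min\psi=0$. Then $K_t$ is nonempty
and compact for every $t\ge0$.

We first treat equally spaced levels. For $\varepsilon>0$ and $t\ge0$, the
points of $K_{t+\varepsilon}$ farthest from $K_t$ form a nonempty compact set.
Let $\gamma(\varepsilon,t)$ be its lexicographically smallest element. A point
$p\in K_{t+\varepsilon}$ is farthest from $K_t$ exactly when
\[
\forall x\in K_{t+\varepsilon}\ \ \exists y\in K_t\ \ \forall z\in K_t:\quad
\|x-y\|^2\le\|p-z\|^2,
\]
and the lexicographic order is a semi-algebraic relation. By the
Tarski--Seidenberg theorem $\gamma$ is semi-algebraic. It takes values in $K$,
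so Lemma \ref{lem:var} provides a constant $V$ for it.

Given $\varepsilon>0$, put $p_j:=\gamma(\varepsilon,j\varepsilon)$ and
$e_j:=\dist(p_j,K_{j\varepsilon})$ for $j\in\N$. By the choice of $p_j$,
\begin{equation}\label{eq:down}
\text{every point of $K_{(j+1)\varepsilon}$ is within $e_j$ of a point of
$K_{j\varepsilon}$.}
\end{equation}
For $j\ge1$ the point $p_{j-1}$ belongs to $K_{j\varepsilon}$, so
$e_j\le\|p_j-p_{j-1}\|$. Therefore
\begin{equation}\label{eq:grid}
\sum_{j\in\N}e_j\le\diam K+V=:W,
\end{equation}
and $W$ does not depend on $\varepsilon$.

We now compare the levels $c_k$ with a fine grid. Terms with $c_k=c_{k+1}$
vanish, so it suffices to bound the sum over an arbitrary finite set $I$ of
indices with $c_k>c_{k+1}$. Choose $\varepsilon>0$ such that
$\varepsilon\le c_k-c_{k+1}$ for all $k\in I$. Starting from $x^k$, apply
\eqref{eq:down} repeatedly to go from level
$\lceil c_k/\varepsilon\rceil\varepsilon$ down to level
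$\lfloor c_{k+1}/\varepsilon\rfloor\varepsilon$. This gives
\[
\dist(x^k,K_{c_{k+1}})\le
\sum_{\lfloor c_{k+1}/\varepsilon\rfloor\le j<\lceil c_k/\varepsilon\rceil}e_j,
\qquad k\in I.
\]
An index $j$ occurs on the right only if $(j\varepsilon,(j+1)\varepsilon)$
meets $(c_{k+1},c_k)$. The intervals $(c_{k+1},c_k)$, $k\in I$, are disjoint
and have length at least $\varepsilon$, so each $j$ occurs for at most two
$k\in I$. By \eqref{eq:grid}, $\sum_{k\in I}\dist(x^k,K_{c_{k+1}})\le2W$.
\end{proof}

We can now prove the main result. The theorem of \cite{LCLL} is the case
$L=L_f+|M|L_g$ and $\alpha L<1$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1 and 2 hold, $x^0\in\Omega$, $\alpha>0$ and
$\alpha L<2$. Then the iterates \eqref{eq:pga} satisfy
$\sum_k\|x^{k+1}-x^k\|<\infty$ and converge to a critical point $x^*\in\Omega$
of $F$. If $f(x^0)\le0$, then $x^*$ minimizes $F$ and hence is a globally
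optimal solution of \eqref{eq:model}.
\end{theorem}

\begin{proof}
The set $K:=S_{c_0}$ is compact, $\psi:=F|_K$ is continuous, and both are
semi-algebraic by the Tarski--Seidenberg theorem. Also $K_t=S_t$ for
$t\le c_0$. Lemma \ref{lem:step} and Proposition \ref{prop:levels} yield
\[
\sum_{k\in\N}\|x^{k+1}-x^k\|\le C\sum_{k\in\N}\dist(x^k,S_{c_{k+1}})<\infty.
\]
So $x^k$ converges to some $x^*\in K$, and $c_k\to c^*:=F(x^*)$. Put
$h:=\tilde f-c^*g$. Then $h(x^*)=0$, and letting $k\to\infty$ in
\eqref{eq:proj} gives
\begin{equation}\label{eq:vi}
\langle\nabla h(x^*),y-x^*\rangle\ge0\qquad\text{for all }y\in\Omega.
\end{equation}
For $y\in\Omega$ tending to $x^*$ we have
\[
F(y)-F(x^*)=\frac{h(y)}{g(y)}
=\frac{\langle\nabla h(x^*),y-x^*\rangle+o(\|y-x^*\|)}{g(y)}.
\]
Since $g(y)\to g(x^*)>0$ and $F=+\infty$ outside $\Omega$, inequality
\eqref{eq:vi} implies \eqref{eq:frechet} at $x^*$. Thus $x^*$ is critical.

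If $f(x^0)\le0$, then $c^*+M\le c_0+M=f(x^0)/g(x^0)\le0$, so $h=f-(c^*+M)g$ is
convex on $\Omega$. By \eqref{eq:vi},
$h(y)\ge\langle\nabla h(x^*),y-x^*\rangle\ge0$ for every $y\in\Omega$. Dividing
by $g(y)$ gives $F(y)\ge F(x^*)$.
\end{proof}

\section{Examples}\label{sec:examples}

We apply Theorem \ref{thm:main} to the model that motivated \cite{LCLL}, and
then show that its step size condition cannot be weakened.

\subsection{Maximizing the Sharpe ratio}

Let $\Omega$ be the probability simplex in $\R^n$, and let $f(x)=-\mu^\top x$
and $g(x)=(x^\top Qx)^{1/2}$. Here $\mu\ne0$, and $Q$ is symmetric positive
definite with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. On
$\Omega$ we have
\[
g(x)\ge\sqrt{\lambda_{\min}}\,\|x\|\ge\sqrt{\lambda_{\min}/n},
\qquad 0\preceq\nabla^2g(x)\preceq Q/g(x).
\]
Both assumptions therefore hold, and we may take
$M=-\|\mu\|/\sqrt{\lambda_{\min}}$ and
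$L=\sqrt n\,\|\mu\|\lambda_{\max}/\lambda_{\min}$. For $0<\alpha<2/L$, PGA
converges from every initial portfolio. If $\mu^\top x^0\ge0$, its limit
maximizes the Sharpe ratio $\mu^\top x/g(x)$ over $\Omega$.

\subsection{Sharpness of the step size condition}

Let $\Omega=\R$, $f(x)=(x^2-1)/2$, $g\equiv1$ and $x^0=1$, so that $f(x^0)=0$.
We may take $M=-1/2$ and $L=1$. The iterates are $x^k=(1-\alpha)^k$, and they
fail to converge when $\alpha L\ge2$.

\section{Conclusion}\label{sec:conclusion}

We have proved the convergence and global optimality theorem of \cite{LCLL} from
two estimates. Smoothness and convexity bound each step by a multiple of the
distance to the next level set, and semi-algebraicity makes these distances
summable. The second estimate does not refer to the algorithm, so it applies to
any descent method on a compact semi-algebraic set with a continuous
semi-algebraic objective. The separate rate estimates in \cite{LCLL}, which take
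a KL exponent as a hypothesis, are not treated here.

\end{document}
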